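\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^\top\!}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\Hess}{\mathrm{Hess}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Excluded minors for synchronization on circles and spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place the nodes of a connected graph on the unit sphere of $\R^d$, and let neighbors attract through an increasing function $\varphi$ of their inner product.
Synchronization is guaranteed if $d\geq3$ and $\varphi$ is convex, and \citet{criscitiello} show by example that both assumptions are needed.
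Which graphs can do without one of them, whatever $\varphi$ is?

We prove that, on the circle, an unweighted graph is free of spurious local maxima for every increasing convex $\varphi$ if and only if it has no cycle of length five or more.
Without convexity, treewidth less than $d$ is sufficient, while a $K_{d+1}$ minor is an obstruction.
On the two-sphere, this singles out exactly the graphs with no $K_4$ minor.

Our method also gives an exact threshold for the interaction $\varphi'(t)=e^{\beta t}$ of self-attention.
If the longest cycle of the graph has length $c$, then there are no spurious local maxima on the circle for any choice of positive weights if and only if $\beta\geq\cos(2\pi/c)/\sin^2(2\pi/c)$.
The earlier guarantee for connected graphs with $n$ nodes required $\beta\geq n^2/\pi^2$.
\end{abstract}

\section{Introduction}

Let $G$ be a connected simple graph with nodes $1,\dots,n$, edge set $E$ and a weight $w_{ij}>0$ on each edge.
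Following \citet{criscitiello}, we study gradient ascent on
\begin{align}
f(x_1,\dots,x_n)=\sum_{ij\in E}w_{ij}\,\varphi(x_i\tp x_j), && x_1,\dots,x_n\in\mathbb{S}^{d-1}, \tag{P}\label{eq:P}
\end{align}
where $\mathbb{S}^{d-1}$ is the unit sphere of $\R^d$ and $d\geq2$.
\emph{Throughout, $\varphi$ is of class $C^2$ with $\varphi'>0$ on $[-1,1]$.}
Hence $f$ is largest exactly at the synchronized states, where all points coincide.
The choice $\varphi(t)=t$ gives the Kuramoto model.
It is the case $\beta=0$ of the family $\varphi_\beta$ defined by $\varphi_\beta'(t)=e^{\beta t}$, which \citet{geshkovski} use to model self-attention.

By a theorem of \citet{markdahl}, if $d\geq3$ and $\varphi$ is convex, then~\eqref{eq:P} has no other local maxima.
\citet{criscitiello} reprove this and give a counterexample for each assumption.
On the circle, they build a convex $\varphi$ that fails on the complete graph $K_n$ for all $n\geq5$.
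For $d=3$, they point to the tetrahedron $K_4$ with a nonconvex $\varphi$.
They then keep the graph complete and look for good functions $\varphi$, as do \citet{polyanskiy}.

We exchange the roles of the graph and the function:
\begin{center}
\emph{If one of the two assumptions is dropped, which graphs still synchronize for every $\varphi$?}
\end{center}
The Kuramoto model gives little reason to expect a tidy answer.
There, the path on five nodes synchronizes, the five-cycle does not, and $K_5$ does again.
Once $\varphi$ is allowed to vary, however, the answers on the circle and on the two-sphere are each given by one excluded minor.

\subsection*{Benign landscapes and traps}

Write $X\in\R^{d\times n}$ for the matrix with columns $x_i$.
We call $X$ \emph{second-order critical} if the Riemannian gradient of $f$ vanishes at $X$ and the Hessian is negative semidefinite.
The landscape is \emph{benign} if all such points are synchronized.
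For real-analytic $\varphi$, this implies that the flow synchronizes from almost every start \citep[App.~A]{geshkovski}.
A local maximum that is not synchronized is \emph{spurious}.

Our counterexamples are spurious in a robust way.
A \emph{trap} is a second-order critical point of rank $d$ at which the kernel of the Hessian contains only the infinitesimal rotations $\Omega X$, with $\Omega$ skew-symmetric.\footnote{The rank condition holds at every second-order critical point that is not synchronized \citep[App.~B]{criscitiello}.}
A trap is a spurious local maximum, and its orbit under rotations attracts an open set of initial states.

\subsection*{Guarantees and matching obstructions}

First we keep convexity and move to the circle.

\begin{theorem}[Circles, convex $\varphi$]\label{thm:convex}
Let $d=2$.
\begin{enumerate}
\item[(a)] If $G$ has no cycle of length five or more and $\varphi''\geq0$, then $f$ has no spurious local maximum, whatever the weights. If also $\varphi''(0)>0$, the landscape is benign.
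\item[(b)] If $G$ has a cycle of length five or more and all weights equal $1$, then $f$ has a trap for some real-analytic $\varphi$ with $\varphi',\varphi''>0$.
\end{enumerate}
\end{theorem}

The cycle in~(b) need not be induced, and the rest of the graph is arbitrary.
In particular, neither density nor expansion protects a graph against all convex interactions.

Next we drop convexity.
Recall that a \emph{minor} of $G$ is obtained by deleting nodes and edges and contracting edges.
The \emph{treewidth} of $G$ is less than $d$ if $G$ is a subgraph of a chordal graph whose cliques have at most $d$ nodes.

\begin{theorem}[Any dimension, increasing $\varphi$]\label{thm:treewidth}
Fix $d\geq2$ and any positive weights on $G$.
\begin{enumerate}
\item[(a)] If $G$ has treewidth less than $d$, then the landscape is benign for every $\varphi$.
\item[(b)] If $G$ has a $K_{d+1}$ minor, then $f$ has a trap for some real-analytic $\varphi$.
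\end{enumerate}
\end{theorem}

One of the two cases always applies if $d\leq3$ or if $G$ is chordal \citep{bodlaender}.

\begin{corollary}
If $d\in\{2,3\}$, or if $G$ is chordal, then the landscape is benign for every $\varphi$ if and only if $G$ has no $K_{d+1}$ minor.
\end{corollary}

Write $C_c$ for the cycle of length $c$.
The connected unweighted graphs that never have a spurious local maximum are thus as follows, where the lower right entry is due to \citet{markdahl}.
\begin{center}
\begin{tabular}{l|cc}
 & all increasing $\varphi$ & all increasing convex $\varphi$\\ \hline
circle ($d=2$) & no $K_3$ minor (trees) & no $C_5$ minor\\
two-sphere ($d=3$) & no $K_4$ minor & all graphs
\end{tabular}
\end{center}
In this sense, the pentagon and the tetrahedron of \citet{criscitiello} are the only obstructions.
For $d\geq4$ and nonconvex $\varphi$, Theorem~\ref{thm:treewidth} leaves a gap: see Section~\ref{sec:conclusions}.

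Theorem~\ref{thm:convex}(a) comes from a finer analysis, in which $\varphi$ is fixed and the weights vary.
Two points at angle $u$ attract with force
\[
F(u)=\varphi'(\cos u)\sin u.
\]
We say that $F$ has a \emph{single peak} at $\tau\in(0,\pi)$ if $F'>0$ on $[0,\tau)$ and $F'<0$ on $(\tau,\pi]$.
The \emph{circumference} of a graph is the length of its longest cycle.

\begin{theorem}[The longest cycle decides]\label{thm:cycle}
Let $d=2$ and let $G$ have circumference $c\geq3$.
Assume that $F$ has a single peak at $\tau$ and is log-concave on $(0,\tau)$.
Then $G$ has a trap for some weights if and only if $C_c$ has a trap for some weights.
\end{theorem}

The assumptions hold for $\varphi_\beta$ with $\beta\geq0$, and for $\varphi(t)=-\log(1+\epsilon-t)$ with $\epsilon>0$.
For the exponential family we compute the threshold, allowing $\beta$ of either sign.

\begin{theorem}[Exponential $\varphi$]\label{thm:exp}
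Let $d=2$, let $\varphi=\varphi_\beta$ and let $G$ have circumference $c\geq3$. Set
\[
\beta_c=\frac{\cos(2\pi/c)}{\sin^2(2\pi/c)}.
\]
If $\beta>\beta_c$, the landscape is benign for all weights.
If $\beta=\beta_c$, there is no spurious local maximum for any weights.
If $\beta<\beta_c$, there is a trap for some weights, and unit weights will do when $G=C_c$.
\end{theorem}

The thresholds increase with $c$: we have $\beta_3=-2/3$, $\beta_4=0$, $\beta_6=2/3$ and $\beta_c\sim c^2/(4\pi^2)$.
\citet{criscitiello} ask what happens on connected graphs for $1<\beta<n^2/\pi^2$.
Since $c\leq n$, and trees are covered by Theorem~\ref{thm:treewidth}, we obtain the answer.

\begin{corollary}
Let $d=2$, $n\geq3$ and $\varphi=\varphi_\beta$.
All connected weighted graphs with $n$ nodes are free of spurious local maxima if and only if $\beta\geq\beta_n$.
If $n\geq4$ and $\beta_{n-1}\leq\beta<\beta_n$, the graphs that fail for some weights are exactly the Hamiltonian ones.
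\end{corollary}

\section{Further related work}

Most work on the role of the graph concerns linear $\varphi$ on the circle.
Dense graphs and expanders synchronize \citep{taylor,abdalla}, whereas ring-like graphs carry stable twisted states \citep{wiley}.
A structural result is due to \citet{wu}, who rules out spurious local maxima when the weight matrix has rank-width one over $\R$.
That condition constrains the values of the weights, while ours constrain only their support.

It is classical that winding numbers along cycles distinguish the equilibria whose edges are all shorter than the peak of the force: see \citet{jafarpour}.
The difficulty in Theorems~\ref{thm:cycle} and~\ref{thm:exp} lies with edges beyond the peak, which a stable state may contain.
\citet{delabays} study such edges for the Kuramoto model on a single cycle.

For nonlinear $\varphi$ on the circle, \citet{sarlette} design for each $n$ an interaction that works on all connected graphs with $n$ nodes.
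The guarantee $\beta\geq n^2/\pi^2$ comes from a cut argument of \citet{geshkovski}, extended to connected graphs by \citet{criscitiello}.
That argument is also the first step of our Lemma~\ref{lem:unroll}.
On complete graphs, \citet{polyanskiy} prove synchronization for $\beta\geq-0.16$ and show that it can fail for $\beta<-2/3$, which is our $\beta_3$.

On spheres, \citet{markdahl} average the Hessian over motions of all points in a common direction.
This requires a lower bound on $\varphi''/\varphi'$, which Theorem~\ref{thm:treewidth}(a) does without.
Letting $\varphi''$ be very negative turns edges into stiff cables, so that our question is close to prestress stability in the sense of \citet{connelly}.
Treewidth is known to bound the dimension needed to realize given edge lengths \citep{belk} or inner products \citep{laurent}, with $K_3$ and $K_4$ as the first excluded minors.
Those results assert that a configuration exists and do not address local maxima.
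Our use of kernel vectors, their signs and small separators borrows from the study of graph Schr\"odinger operators \citep{holst,colin}.

\section{Optimality conditions and persistence of traps}\label{sec:tools}

For $ij\in E$, let $t_{ij}=x_i\tp x_j$ and $a_{ij}=w_{ij}\varphi'(t_{ij})>0$.
Set $a_{ij}=0$ for all other pairs.
Define the symmetric matrix $S$ by $S_{ij}=-a_{ij}$ for $i\neq j$ and $S_{ii}=\sum_j a_{ij}t_{ij}$.
A tangent vector is a matrix $V$ with columns $v_i\perp x_i$.
From \citet[App.~A]{criscitiello}, we have $\grad f(X)=-XS$ and
\begin{align}
\langle V,\Hess f(X)[V]\rangle=-\langle S,V\tp V\rangle+\sum_{ij\in E}w_{ij}\varphi''(t_{ij})\,(x_i\tp v_j+v_i\tp x_j)^2. \label{eq:hess}
\end{align}

On the circle, write $x_i=(\cos\theta_i,\sin\theta_i)$.
The \emph{length} of an edge is the angular distance, in $[0,\pi]$, between its ends.
The force $F$ is odd, $2\pi$-periodic and positive on $(0,\pi)$.
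Differentiating $-f$ along $\theta+s\alpha$ shows that $X$ is second-order critical if and only if, for all $\alpha\in\R^n$,
\begin{align}
\sum_{ij\in E}w_{ij}F(\theta_j-\theta_i)(\alpha_j-\alpha_i)&=0, \label{eq:first}\\
q(\alpha):=\sum_{ij\in E}w_{ij}F'(\theta_j-\theta_i)(\alpha_j-\alpha_i)^2&\geq0. \label{eq:second}
\end{align}
At a trap, $q(\alpha)>0$ for all nonconstant $\alpha$.

The definition of a trap makes sense for any function that is invariant under $\mathrm{O}(d)$ and of class $C^2$ near $X$.
This group acts freely on configurations of rank $d$, and a trap is a nondegenerate local maximum on the quotient manifold.
Therefore \emph{traps persist} under invariant perturbations that are small in $C^2$ near $X$.

\section{Reduction to the longest cycle: Theorems~\ref{thm:cycle} and~\ref{thm:exp}}\label{sec:cycle}

Let $d=2$ and let $G$ have circumference $c\geq3$.
The plan is to unroll a second-order critical point onto the real line, and then to stretch it in a direction $\alpha$ chosen so that each edge contributes no more to~\eqref{eq:second} than to~\eqref{eq:first}.
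This imposes bounds on the differences $\alpha_j-\alpha_i$.
Such bounds can be checked one cycle at a time, which is how the circumference enters.

\begin{lemma}\label{lem:unroll}
Assume $F$ has a single peak at $\tau\leq2\pi/c$.
If $X$ is second-order critical and not synchronized, then one of the following holds.
\begin{enumerate}
\item[(i)] The angles $\theta_i\in\R$ can be chosen so that $|\theta_j-\theta_i|<2\pi-\tau$ on all edges and $|\theta_j-\theta_i|>\pi$ on at least one edge.
\item[(ii)] We have $\tau=2\pi/c$, and there are disjoint node sets $P,Q$, joined by exactly one edge, such that every edge leaving $P$ or leaving $Q$ has length $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the spanning subgraph formed by the edges of length at most $\tau$.
It is connected, as otherwise the indicator of a component would violate~\eqref{eq:second}.
Around a cycle of $H$, the signed lengths add up to a multiple of $2\pi$ of absolute value at most $c\tau\leq2\pi$.

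Suppose first that all these sums vanish.
Then we can choose real angles with $|\theta_j-\theta_i|\leq\tau$ on $H$.
Any other edge closes a cycle with a path in $H$, and that path has at most $c-1$ edges.
Thus $|\theta_j-\theta_i|\leq(c-1)\tau\leq2\pi-\tau$.
The value $2\pi-\tau$ is not attained, since the edge would then belong to $H$.
If no difference exceeded $\pi$, all terms of~\eqref{eq:first} with $\alpha=\theta$ would be nonnegative, hence zero.
The edges of $H$ would then have length zero and $X$ would be synchronized.
So (i) holds.

Otherwise, $\tau=2\pi/c$ and some longest cycle $C=z_1\cdots z_c$ is laid out as a regular $c$-gon.
Call an edge \emph{short} if its length is less than $\tau$, and consider the components of the spanning subgraph of short edges.
By~\eqref{eq:second} applied to its indicator, all edges leaving such a component have length exactly $\tau$.

No component contains two nodes of $C$.
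If one did, some path of short edges would join two nodes of $C$ and avoid $C$ in between.
Say its ends are $m\leq c/2$ steps apart along $C$.
They are at angular distance $m\tau$, so the path has more than $m$ edges.
Using it in place of those $m$ steps gives a cycle longer than $C$, which is impossible.

Let $P$ and $Q$ be the components of $z_1$ and $z_2$.
An edge between them other than $z_1z_2$ would give a detour from $z_1$ to $z_2$ inside $P\cup Q$, and again a longer cycle.
So (ii) holds.
\end{proof}

Define $\rho=F/F'$.
This function vanishes at $0$ and is positive on $(0,\tau)$ and on $(\pi,2\pi-\tau)$.
The relevant condition is
\begin{align}
\sum_{k=1}^{c-1}\rho(\delta_k)\geq\rho(u) && \text{whenever} && \delta_1,\dots,\delta_{c-1}\in[0,\tau)\ \text{ and }\ \pi<u\leq\sum_{k=1}^{c-1}\delta_k. \label{eq:star}
\end{align}

\begin{lemma}\label{lem:stretch}
In the setting of Lemma~\ref{lem:unroll}, assume~\eqref{eq:star}.
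Then a point of type~(i) is not a trap.
If the inequality in~\eqref{eq:star} is always strict, there are no points of type~(i).
\end{lemma}

\begin{proof}
Orient each edge $ij$ so that $u_{ij}=\theta_j-\theta_i\geq0$.
We look for $\alpha$ whose differences $\Delta_{ij}=\alpha_j-\alpha_i$ satisfy
\begin{align}
\begin{cases}
0\leq\Delta_{ij}\leq\rho(u_{ij}) & \text{if } u_{ij}<\tau,\\
0\leq\Delta_{ij} & \text{if } \tau\leq u_{ij}\leq\pi,\\
\rho(u_{ij})\leq\Delta_{ij} & \text{if } u_{ij}>\pi.
\end{cases}\label{eq:system}
\end{align}
Build a directed graph as follows.
Each edge with $u_{ij}<\tau$ gives a \emph{rising} arc $i\to j$ of cost $\rho(u_{ij})$.
Every edge gives a \emph{falling} arc $j\to i$, of cost $-\rho(u_{ij})$ if $u_{ij}>\pi$ and of cost zero otherwise.
System~\eqref{eq:system} asks that the increase of $\alpha$ along each arc be at most its cost.
Such a potential exists if and only if no directed cycle has negative cost \citep[Thm.~8.2]{schrijver}.

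Consider a directed cycle with an arc of negative cost, along which $\theta$ falls by $u>\pi$.
That arc has no reverse arc, so the cycle follows a cycle of $G$.
It therefore has at most $c-1$ rising arcs.
Their rises $\delta_k$ are less than $\tau$ and add up to the total fall.
Hence $u\leq\sum_k\delta_k<2\pi$, and there is no second fall larger than $\pi$.
The cost of the cycle is $\sum_k\rho(\delta_k)-\rho(u)$, which is nonnegative by~\eqref{eq:star} (pad the list of rises with zeros).
So~\eqref{eq:system} has a solution $\alpha$.
It is not constant, because some $u_{ij}$ exceeds $\pi$.

On each edge we now have $F'(u_{ij})\Delta_{ij}^2-F(u_{ij})\Delta_{ij}\leq0$.
In the middle case of~\eqref{eq:system}, this is because $F'\leq0\leq F$.
In the other two, the expression equals $F'(u_{ij})\Delta_{ij}(\Delta_{ij}-\rho(u_{ij}))$, where $F'$ is positive in the first case and negative in the last.
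Summing with weights $w_{ij}$ and using~\eqref{eq:first} gives $q(\alpha)\leq0$.
Thus $X$ is not a trap.

If~\eqref{eq:star} is strict, we can lower the negative costs slightly without creating a negative cycle, as there are finitely many cycles.
The last line of~\eqref{eq:system} then holds strictly.
This gives $q(\alpha)<0$, contradicting~\eqref{eq:second}.
\end{proof}

The converse direction needs no assumption on the shape of $F$.

\begin{lemma}\label{lem:extend}
If $C_c$ has a trap for some weights, then so does $G$, with the same $\varphi$.
\end{lemma}

\begin{proof}
Put the trap and its weights on a longest cycle of $G$.
Cover the other nodes by disjoint trees rooted on the cycle, with unit weights, and place each tree at its root.
Give the remaining edges weight $\varepsilon$.
For $\varepsilon=0$ this is a trap, since $F(0)=0$ and $F'(0)>0$.
It persists for small $\varepsilon>0$.
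\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
In view of Lemma~\ref{lem:extend}, assume that $C_c$ has no trap for any weights.
Then $\tau\leq2\pi/c$, as otherwise the regular $c$-gon is a trap for unit weights.

We claim that~\eqref{eq:star} holds.
Suppose instead that $\sum_k\rho(\delta_k)<\rho(u)$ for some admissible $\delta_k$ and $u$.
By log-concavity, $\rho$ is nondecreasing on $[0,\tau)$, so we may decrease the $\delta_k$ until their sum is $u$.
By continuity, we may also take them all positive.
Lay $C_c$ around the circle with consecutive gaps $\delta_1,\dots,\delta_{c-1},2\pi-u$, and give the edge across a gap $g$ the weight $1/F(g)$.
All edges pull with the same force, so this point is critical.
If $\Delta_1,\dots,\Delta_{c-1}$ are the increments of $\alpha$ across the first $c-1$ gaps, then
\[
q(\alpha)=\sum_k\frac{\Delta_k^2}{\rho(\delta_k)}-\frac{(\sum_k\Delta_k)^2}{\rho(u)}.
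\]
By Cauchy--Schwarz, this is positive for nonconstant $\alpha$.
We have found a trap on $C_c$, and this contradiction proves the claim.

Now take any weights on $G$ and apply Lemma~\ref{lem:unroll}.
Points of type~(i) are not traps, by Lemma~\ref{lem:stretch}.
Points of type~(ii) are not traps either, since $q$ vanishes on the indicator of $P$.
\end{proof}

For $\varphi_\beta$ we have $F'(u)=e^{\beta\cos u}(\cos u-\beta\sin^2u)$.
The function $\cos u/\sin^2u$ decreases strictly from $+\infty$ to $-\infty$ on $(0,\pi)$.
So $F$ has a single peak, at the angle $\tau$ given by
\begin{align}
\beta=\cos\tau/\sin^2\tau. \label{eq:tau}
\end{align}
In particular, $\beta-\beta_c$ and $2\pi/c-\tau$ have the same sign.
Appendix~\ref{app:exp} proves the following estimate.

\begin{lemma}\label{lem:exp}
If $\varphi=\varphi_\beta$ with $\beta\geq\beta_c$, then~\eqref{eq:star} holds with strict inequality.
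\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
If $\beta<\beta_c$, then $F'(2\pi/c)>0$.
The regular $c$-gon is a trap for $C_c$ with unit weights, and Lemma~\ref{lem:extend} applies.

Let $\beta\geq\beta_c$, and let $X$ be second-order critical and not synchronized.
By Lemmas~\ref{lem:unroll}, \ref{lem:stretch} and~\ref{lem:exp}, it is of type~(ii).
This is impossible if $\beta>\beta_c$.
If $\beta=\beta_c$, let $\Phi(r,s)$ be the value of $f$ after rotating $P$ by $r$ and $Q$ by $s$.
Only edges of length $\tau$ are affected, so the gradient and Hessian of $\Phi$ vanish at the origin.
The mixed derivative involves only the edge between $P$ and $Q$.
If that edge has weight $w$, then, up to exchanging $P$ and $Q$,
\[
\partial_r\partial_s\Phi(r,s)=wF'(\tau+s-r).
\]
Since $F''(\tau)=-e^{\beta\cos\tau}(1+2\cot^2\tau)\sin\tau\neq0$, the Taylor expansion of $\Phi-\Phi(0,0)$ starts with a nonzero cubic form.
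Hence $X$ is not a local maximum.
\end{proof}

\begin{remark}
For any $\varphi$, the landscape is benign as soon as $F'<0$ on $(\frac{\pi}{c-1},\pi]$.
Indeed, the first two paragraphs of the proof of Lemma~\ref{lem:unroll} apply with $\tau=\frac{\pi}{c-1}$, and no difference exceeds $\pi$.
The corresponding result of \citet{criscitiello} requires $F'<0$ on $(\frac\pi n,\pi]$.
\end{remark}

\section{Convex interactions on the circle: Theorem~\ref{thm:convex}}

The guarantee follows by comparison with the linear case, for which $\beta=0=\beta_4$.

\begin{proof}[Proof of Theorem~\ref{thm:convex}(a)]
Trees are covered by Theorem~\ref{thm:treewidth}(a), so let $c\in\{3,4\}$.
Given $X$, freeze the numbers $a_{ij}$ of Section~\ref{sec:tools} and define $g(Y)=\sum_{ij\in E}a_{ij}\,y_i\tp y_j$.
By convexity, $f(Y)-f(X)\geq g(Y)-g(X)$.
Thus a local maximum $X$ of $f$ is also a local maximum of $g$.
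It is synchronized by Theorem~\ref{thm:exp} with $\beta=0$.

Now assume $\varphi''(0)>0$, and let $X$ be second-order critical for $f$.
By~\eqref{eq:hess}, it is second-order critical for $g$.
If it is not synchronized, the proof of Theorem~\ref{thm:exp} shows that it is of type~(ii) for $g$, with $\tau=\pi/2$.
For $f$, each edge leaving $P$ then has $F'=-\varphi''(0)<0$.
The indicator of $P$ violates~\eqref{eq:second}.
\end{proof}

For the obstruction, we take from \citet{criscitiello} the idea of using a smoothed ReLU to switch off long edges.
Their configurations are close to regular polygons, which an arbitrary graph has no reason to hold in balance.
Instead, we stretch four edges of a longest cycle around the circle, and let the rest of the graph close the loop as a nonlinear resistor network.

\begin{lemma}\label{lem:network}
Let $B$ be a connected graph with two distinct nodes $p_0,p_4$.
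There exist $\delta\in(0,\pi/2)$ and angles $\theta_i\in[4\delta,2\pi]$, with $\theta_{p_4}=4\delta$ and $\theta_{p_0}=2\pi$, such that:
\begin{enumerate}
\item[(1)] $|\theta_i-\theta_j|\leq\delta$ on every edge of $B$;
\item[(2)] $\sum_{j\sim i}\sin(\theta_i-\theta_j)$ equals $\sin\delta$ at $i=p_0$, equals $-\sin\delta$ at $i=p_4$, and vanishes elsewhere;
\item[(3)] if $i\neq p_0$ and $\theta_i=2\pi$, then $p_0$ separates $i$ from $p_4$; if $i\neq p_4$ and $\theta_i=4\delta$, then $p_4$ separates $i$ from $p_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the sine from $[-\pi/2,\pi/2]$ to an odd increasing homeomorphism $\sigma$ of $\R$, and let $\Psi$ be a primitive of $\sigma$.
For $\delta\in[0,\pi/2]$, minimize
\[
\sum_{ij\in E(B)}\Psi(\psi_i-\psi_j)-\psi_{p_0}\sin\delta \qquad\text{subject to } \psi_{p_4}=0.
\]
The objective is strictly convex and superlinear, so its minimizer $\psi$ is unique and continuous in $\delta$.
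It satisfies the equations in~(2), with $\sigma$ in place of the sine.
For $\delta=0$ it is zero.

Let $\delta>0$.
These equations show that $\psi$ is not maximal at $p_4$.
They also show that, if $\psi$ is maximal at $i\neq p_0$, then it is maximal at all neighbors of $i$.
It is then maximal at $p_0$ and on the whole component of $i$ in $B-p_0$, which therefore misses $p_4$.
Minima are symmetric.
Hence $0\leq\psi\leq\psi_{p_0}$, with $\psi_{p_0}>0$, and the extreme values satisfy the separation property~(3).

Given an edge with $\psi_i>\psi_j$, sum the equations over $\{k:\psi_k\geq\psi_i\}$.
This set contains $p_0$ and not $p_4$.
The edges leaving it contribute positive terms with sum $\sin\delta$, so $\psi_i-\psi_j\leq\delta$.
In particular, $\sigma$ agrees with the sine on all edges.

Finally, $4\delta+\psi_{p_0}$ vanishes at $\delta=0$ and exceeds $2\pi$ at $\delta=\pi/2$.
Choose $\delta$ where it equals $2\pi$, and set $\theta=4\delta+\psi$.
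\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(b)]
Let $C$ be a longest cycle, and let $p_0,\dots,p_4$ be five consecutive nodes on it.
Since $C$ cannot be lengthened,
\begin{align}
\text{no connected subgraph disjoint from $C$ is adjacent to two consecutive nodes of $C$.}\label{eq:longest}
\end{align}
Delete $p_1,p_2,p_3$ from $G$.
The rest of $C$ is a path from $p_4$ to $p_0$, and lies in one component $B$.
Place $B$ as in Lemma~\ref{lem:network}, and place $p_k$ at angle $k\delta$ for $k=1,2,3$.
Every other component has a neighbor among $p_1,p_2,p_3$.
Choose one as its \emph{anchor} and place the whole component there.

Call an edge \emph{active} if it lies on the path $p_0\cdots p_4$, lies inside a component, or joins a component to its anchor.
The active edges form a connected spanning subgraph, and they have length at most $\delta$.
We check that all other edges are longer than $\delta$.

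An edge $p_1p_3$ has length $2\delta$.
So does an inactive edge leaving a component other than $B$: by~\eqref{eq:longest}, its other end and the anchor must be $p_1$ and $p_3$, in some order.
It remains to consider an inactive edge from some $p_k$, $k\in\{1,2,3\}$, to a node $i$ of $B$.
As $\theta_i\in[4\delta,2\pi]$, its length is at least $\delta$.
Equality requires either $k=1$ and $\theta_i=2\pi$, or $k=3$ and $\theta_i=4\delta$.
In the first case $i\neq p_0$, since the edge is inactive.
By~(3), the component of $i$ in $B-p_0$ misses $p_4$, so it is disjoint from $C$.
It is adjacent to both $p_0$ and $p_1$, contradicting~\eqref{eq:longest}.
The second case is symmetric.

We can therefore choose $t_0$ such that $t_{ij}>t_0$ on active edges and $t_{ij}<t_0$ on the others.
With $\varphi(t)=\max\{t-t_0,0\}$, the function $f$ agrees near our configuration, up to a constant, with the sum of $\cos(\theta_i-\theta_j)$ over the active edges.
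The configuration is critical, because the forces in~(2) balance those of the path $p_0\cdots p_4$.
It is a trap, because the active edges are shorter than $\pi/2$ and connect all nodes.

The functions $\varepsilon\log(1+e^{(t-t_0)/\varepsilon})$ are real-analytic, with positive first and second derivatives.
As $\varepsilon\to0$, they converge to $\max\{t-t_0,0\}$ in $C^2$ on compact sets that avoid $t_0$.
The trap persists for small $\varepsilon>0$.
\end{proof}

\section{Trading convexity for treewidth: Theorem~\ref{thm:treewidth}}

With no information on $\varphi''$, we can only test~\eqref{eq:hess} on motions that preserve the inner products along edges to first order.
Small separators provide such motions.
For a set $B$ of nodes, let $N(B)$ be the set of its neighbors outside $B$, let $U_B=\mathrm{span}\{x_i:i\in N(B)\}$, and let $S_B$ be the principal submatrix of $S$ indexed by $B$.

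\begin{lemma}\label{lem:separator}
Let $X$ be second-order critical, and let $|N(B)|<d$.
\begin{enumerate}
\item[(a)] If $x_j\in U_B$ for all $j\in B$, then $S_B\succeq0$.
\item[(b)] Given a unit vector $\nu\perp U_B$, set $z_j=\nu\tp x_j$ for $j\in B$ and $z_j=0$ otherwise. Then $Sz=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For~(a), pick a unit vector $\nu\perp U_B$ and let $V=\nu y\tp$, with $y\in\R^n$ supported on $B$.
Since $\nu$ is orthogonal to all points of $B\cup N(B)$, the matrix $V$ is tangent and the last sum in~\eqref{eq:hess} vanishes.
Hence $y\tp Sy\geq0$.

For~(b), recall that $XS=0$, so that $SX\tp\nu=0$.
The vector $z$ agrees with $X\tp\nu$ on $B\cup N(B)$ and vanishes outside $B$.
Thus $Sz$ is supported on $N(B)$, where
\[
(Sz)_i=-\nu\tp r_i \qquad\text{with}\qquad r_i=\sum_{j\in B}a_{ij}x_j.
\]
If the points $x_i$, $i\in N(B)$, are linearly independent, then $XSz=0$ implies $Sz=0$.

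Otherwise $\dim U_B\leq d-2$, and there is a unit vector $\mu$ orthogonal to $U_B$ and to $\nu$.
Let $\Omega=\mu\nu\tp-\nu\mu\tp$, and apply the rotation $e^{s\Omega}$ to the points of $B$ only.
This rotation fixes $U_B$, so all inner products along edges are unchanged, and so is $f$.
The quadratic form~\eqref{eq:hess} therefore vanishes at the initial velocity $V$.
As the Hessian is semidefinite, $V$ lies in its kernel: the gradient has zero derivative along this motion at $s=0$.
For $i\in N(B)$, the $i$th column of the gradient is the projection onto $x_i^\perp$ of $e^{s\Omega}r_i$ plus a constant vector.
Its derivative is $\Omega r_i$.
Hence $\Omega r_i=0$, which gives $\nu\tp r_i=0$.
\end{proof}

We now eliminate the nodes one by one.
At the first moment when~(a) does not apply, the kernel vector in~(b) turns out to be nonnegative, and this forces synchronization.

\begin{proof}[Proof of Theorem~\ref{thm:treewidth}(a)]
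Embed $G$ in a chordal graph on the same nodes with cliques of size at most $d$.
Number the nodes in a perfect elimination order, so that the later neighbors of each node form a clique, of size less than $d$.
Let $B_v$ be the component of $v$ in the subgraph of $G$ induced by $\{1,\dots,v\}$.
Each $i\in N(B_v)$ comes after $v$, and is joined to $v$ by a path whose interior nodes come before $v$.
In the chordal graph, the earliest interior node of such a path can always be bypassed, so $i$ is adjacent to $v$ there.
Hence $|N(B_v)|<d$.

Let $X$ be second-order critical.
Let $v$ be the first node for which some point of $B=B_v$ lies outside $U_B$.
Such a node exists, since $U_{B_n}=\{0\}$.
Each component of $B\setminus\{v\}$ is a set $B_u$ with $u<v$ and $N(B_u)\subseteq N(B)\cup\{v\}$.
By the choice of $v$, its points lie in $U_{B_u}\subseteq U_B+\R x_v$.
This has two consequences.
First, $x_v\notin U_B$.
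Second, $S_{B\setminus\{v\}}\succeq0$, by Lemma~\ref{lem:separator}(a) applied to each diagonal block.

Choose a unit vector $\nu\perp U_B$ with $\nu\tp x_v>0$.
Lemma~\ref{lem:separator}(b) gives $z$ supported on $B$, with $Sz=0$ and $z_v>0$.
Write $z=z^+-y$, where $z^+$ and $y$ are its positive and negative parts.
Then $y$ is supported on $B\setminus\{v\}$, and
\[
0\leq y\tp Sy=y\tp Sz^+=-\sum_{i,j}a_{ij}\,y_iz_j^+\leq0.
\]
The last sum vanishes, so no node with $z_i>0$ has a neighbor with $z_j<0$.
Also $y\tp Sy=0$, so $(Sy)_i=0$ on $B\setminus\{v\}$ by semidefiniteness.
It follows that no node of $B$ with $z_i=0$ has a neighbor with $z_j<0$ either.
Since $B$ is connected and $z_v>0$, we conclude that $z\geq0$.

If $z$ vanished at a node, the equation $Sz=0$ would make it vanish at all neighbors, and then on all of $G$.
So $z>0$.
We finish as in the hemisphere argument of \citet[Prop.~12]{markdahl}.
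At a node $i$ where $z$ is minimal, $\sum_ja_{ij}(z_j-t_{ij}z_i)=0$ is a sum of nonnegative terms.
Thus $z_j=z_i$ and $t_{ij}=1$ for all neighbors $j$.
By connectivity, $X$ is synchronized.
\end{proof}

The obstruction rests on the next lemma, proved in Appendix~\ref{app:minor}.

\begin{lemma}\label{lem:minor}
Fix $d\geq2$.
Suppose that a connected minor of $G$ has a trap for some weights and some $\varphi$.
Then, for any positive weights on $G$, there is a real-analytic $\varphi$ for which $G$ has a trap.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:treewidth}(b)]
It suffices to find a trap for $K_{d+1}$.
Take unit weights, $\varphi=\varphi_\beta$ and a regular simplex $X$.
It is critical because $\sum_{j\neq i}x_j=-x_i$.
After division by $e^{-\beta/d}$, the form~\eqref{eq:hess} is a form independent of $\beta$ plus $\frac\beta2\|X\tp V+V\tp X\|_{\mathrm F}^2$.
As $X$ has rank $d$, this norm vanishes only on infinitesimal rotations.
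So $X$ is a trap when $\beta$ is sufficiently negative.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusions}

Our results leave the following questions open.
\begin{itemize}
\item (\textbf{Higher spheres})
By Lemma~\ref{lem:minor} and the graph minor theorem \citep{robertson}, in each dimension the connected graphs that never have a trap are described by finitely many excluded minors.
The list is $\{K_3\}$ for $d=2$ and $\{K_4\}$ for $d=3$.
What is it for $d=4$?
In particular, can a planar graph have a trap on $\mathbb{S}^3$?
\item (\textbf{Prescribed weights})
Theorem~\ref{thm:convex}(b) uses unit weights, and the traps in Theorem~\ref{thm:exp} use weights of our choosing.
Which weight matrices synchronize on the circle for all convex $\varphi$?
\item (\textbf{Dynamics at the threshold})
For $\beta=\beta_c$, the points of type~(ii) are degenerate saddles.
We have not determined whether they can attract a set of positive measure.
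\end{itemize}

\begin{thebibliography}{99}

\bibitem[Abdalla et~al.(2022)]{abdalla}
P.~Abdalla, A.~S. Bandeira, M.~Kassabov, V.~Souza, S.~H. Strogatz, and A.~Townsend.
Expander graphs are globally synchronizing. arXiv:2210.12788, 2022.

\bibitem[Belk and Connelly(2007)]{belk}
M.~Belk and R.~Connelly.
Realizability of graphs. \emph{Discrete Comput. Geom.}, 37:125--137, 2007.

\bibitem[Bodlaender(1998)]{bodlaender}
H.~L. Bodlaender.
A partial $k$-arboretum of graphs with bounded treewidth. \emph{Theoret. Comput. Sci.}, 209:1--45, 1998.

\bibitem[Colin de Verdi\`ere(1998)]{colin}
Y.~Colin de Verdi\`ere.
Multiplicities of eigenvalues and tree-width of graphs. \emph{J. Combin. Theory Ser. B}, 74:121--146, 1998.

\bibitem[Connelly and Whiteley(1996)]{connelly}
R.~Connelly and W.~Whiteley.
Second-order rigidity and prestress stability for tensegrity frameworks. \emph{SIAM J. Discrete Math.}, 9:453--491, 1996.

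\bibitem[Criscitiello et~al.(2024)]{criscitiello}
C.~Criscitiello, Q.~Rebjock, A.~D. McRae, and N.~Boumal.
Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273, 2024.

\bibitem[Delabays et~al.(2016)]{delabays}
R.~Delabays, T.~Coletta, and P.~Jacquod.
Multistability of phase-locking and topological winding numbers in locally coupled Kuramoto models on single-loop networks. \emph{J. Math. Phys.}, 57:032701, 2016.

\bibitem[Geshkovski et~al.(2025)]{geshkovski}
B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy, and P.~Rigollet.
A mathematical perspective on transformers. \emph{Bull. Amer. Math. Soc.}, 62:427--479, 2025.

\bibitem[Jafarpour et~al.(2022)]{jafarpour}
S.~Jafarpour, E.~Y. Huang, K.~D. Smith, and F.~Bullo.
Flow and elastic networks on the $n$-torus: geometry, analysis, and computation. \emph{SIAM Rev.}, 64:59--104, 2022.

\bibitem[Laurent and Varvitsiotis(2014)]{laurent}
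M.~Laurent and A.~Varvitsiotis.
A new graph parameter related to bounded rank positive semidefinite matrix completions. \emph{Math. Program.}, 145:291--325, 2014.

\bibitem[Markdahl et~al.(2018)]{markdahl}
J.~Markdahl, J.~Thunberg, and J.~Gon\c{c}alves.
Almost global consensus on the $n$-sphere. \emph{IEEE Trans. Automat. Control}, 63:1664--1675, 2018.

\bibitem[Polyanskiy et~al.(2025)]{polyanskiy}
Y.~Polyanskiy, P.~Rigollet, and A.~Yao.
Synchronization of mean-field models on the circle. arXiv:2507.22857, 2025.

\bibitem[Robertson and Seymour(2004)]{robertson}
N.~Robertson and P.~D. Seymour.
Graph minors. XX. Wagner's conjecture. \emph{J. Combin. Theory Ser. B}, 92:325--357, 2004.

\bibitem[Sarlette and Sepulchre(2009)]{sarlette}
A.~Sarlette and R.~Sepulchre.
Synchronization on the circle. arXiv:0901.2408, 2009.

\bibitem[Schrijver(2003)]{schrijver}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

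\bibitem[Taylor(2012)]{taylor}
R.~Taylor.
There is no non-zero stable fixed point for dense networks in the homogeneous Kuramoto model. \emph{J. Phys. A}, 45:055102, 2012.

\bibitem[van der Holst(1995)]{holst}
H.~van der Holst.
A short proof of the planarity characterization of Colin de Verdi\`ere. \emph{J. Combin. Theory Ser. B}, 65:269--272, 1995.

\bibitem[Wiley et~al.(2006)]{wiley}
D.~A. Wiley, S.~H. Strogatz, and M.~Girvan.
The size of the sync basin. \emph{Chaos}, 16:015103, 2006.

\bibitem[Wu(2026)]{wu}
H.~Wu.
Simple cuts, simple landscapes: global synchronization and rank-width-one matrices. arXiv:2610.38670, 2026.

\end{thebibliography}

\appendix

\section{The cycle inequality for exponentials: Lemma~\ref{lem:exp}}\label{app:exp}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
For $s\in(0,\pi)$ with $s\neq\tau$, let $m(s)$ be the average of the sine between $s$ and $\tau$.
By~\eqref{eq:tau},
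\[
\cos s-\beta\sin^2s=\frac{(\cos s-\cos\tau)(1+\cos s\cos\tau)}{\sin^2\tau},
\]
and $\cos s-\cos\tau=(\tau-s)m(s)$. Therefore
\[
\rho(s)=\frac{\sin^2\tau}{(\tau-s)M(s)} \qquad\text{with}\qquad M(s)=\frac{m(s)(1+\cos s\cos\tau)}{\sin s}>0.
\]
Let $\ell=c-1$, and take $\delta_1,\dots,\delta_\ell$ and $u$ as in~\eqref{eq:star}.
The angle $\gamma=2\pi-u$ lies in $(\tau,\pi)$, and $\rho(u)=-\rho(\gamma)$.
For any $\delta\in[u/\ell,\tau)$, the bound $c\tau\leq2\pi$ gives $\ell(\tau-\delta)\leq\ell\tau-u\leq\gamma-\tau$.
Hence
\begin{align}
\frac{\rho(\delta)}{\rho(u)}=\frac{(\gamma-\tau)M(\gamma)}{(\tau-\delta)M(\delta)}\geq\ell\,\frac{M(\gamma)}{M(\delta)}. \label{eq:ratio}
\end{align}

\emph{Case $c=3$.}
Take $\delta=\max\{\delta_1,\delta_2\}\geq u/2$, so that $\pi/2<\delta<\tau<\gamma<\pi$.
Sine and cosine decrease on this range, and $\cos\tau<0$. Thus
\[
M(\delta)\leq1+\cos\delta\cos\tau\leq1+\cos\gamma\cos\tau\leq M(\gamma).
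\]
By~\eqref{eq:ratio}, $\rho(\delta)\geq2\rho(u)>\rho(u)$.

\emph{Case $c\geq4$.}
Now $\beta\geq0$ and $\tau\leq\pi/2$.
On $[0,\tau)$, the function $\rho(s)=\tan s\cdot(1-\beta\sin s\tan s)^{-1}$ is a product of two nonnegative, nondecreasing convex functions.
It is therefore nondecreasing and convex, and $\sum_k\rho(\delta_k)\geq\ell\rho(\delta)$ with $\delta=u/\ell$.
Since $\pi/\ell<\delta<\tau\leq2\pi/c$,
\[
M(\delta)\leq\frac{2\sin\tau}{\sin\delta}\leq\frac{2\tau}{\delta}<\frac{4\ell}{c}\leq\ell.
\]
To bound $M(\gamma)$, note that the average of a nonnegative concave function on an interval is at least half its maximum.
If $\gamma\leq\pi/2$, this gives $M(\gamma)\geq1/2>1/\ell$.
If $\gamma>\pi/2$, it gives $m(\gamma)\geq1/2$.
Together with $1+\cos\gamma\cos\tau\geq\sin\gamma\sin\tau$, we get $M(\gamma)\geq\frac12\sin\tau\geq\tau/\pi>1/\ell$.
In both cases,~\eqref{eq:ratio} yields
\[
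\sum_k\rho(\delta_k)\geq\ell^2\,\frac{M(\gamma)}{M(\delta)}\,\rho(u)>\rho(u). \qedhere
\]
\end{proof}

\section{Lifting a trap from a minor: Lemma~\ref{lem:minor}}\label{app:minor}

We first allow each edge $e$ its own $C^2$ function $\varphi_e$ with $\varphi_e'>0$, and build a trap for $\sum_{e\in E}\varphi_e(t_e)$.
We then separate the inner products $t_e$, so that a single $\varphi$ can imitate all the $\varphi_e$.
We work on the quotient by $\mathrm{O}(d)$ of the configurations of rank $d$.

\begin{proof}[Proof of Lemma~\ref{lem:minor}]
\emph{Step 1: undoing contractions and deletions.}
Let $H$ be the minor.
Since $G$ is connected, its nodes can be partitioned into connected parts, one for each node of $H$, so that parts adjacent in $H$ are joined by an edge of $G$.
Choose a spanning tree in each part, and one joining edge for each edge of $H$.
Let $f_0$ be the sum of $t_e$ over the tree edges.
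Let $f_1$ be the objective of $H$, evaluated on the joining edges.

The function $f_0$ is maximal on the submanifold $Z$ where each part is a single point.
Its Hessian there is $-\sum\|v_i-v_j\|^2$, summed over tree edges, which is nondegenerate transversally to $Z$.
The restriction of $f_1$ to $Z$ has a nondegenerate local maximum, namely the trap of $H$.
By the Morse--Bott lemma, there are coordinates $(y,z)$ centered at that point with $Z=\{z=0\}$ and $f_0=\max f_0-\|z\|^2$.
Substituting $z=\sqrt\varepsilon\,\zeta$ gives
\[
\frac{f_0+\varepsilon f_1-\max f_0}{\varepsilon}=-\|\zeta\|^2+f_1(y,\sqrt\varepsilon\,\zeta).
\]
As $\varepsilon\to0$, this converges in $C^2$ near the origin to $-\|\zeta\|^2+f_1(y,0)$, which has a nondegenerate local maximum there.
So $f_0+\varepsilon f_1$ has a trap for some $\varepsilon>0$.
The trap persists when we add a small positive multiple of $t_e$ for each unused edge.

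\emph{Step 2: breaking ties.}
Suppose that $t_e=t_{e'}\in(-1,1)$ at the trap, for two distinct edges.
The function $g=t_e-t_{e'}$ has nonzero gradient there, since $e$ has an end that is not on $e'$ and moving that end changes $t_e$ to first order.
Add $sg$ to the objective.
For small $s$, the edge functions keep positive derivatives, and the trap moves along a $C^1$ curve.
If $\mathcal H\prec0$ is the Hessian at the trap, the derivative of $g$ along this curve at $s=0$ is $-\langle\grad\, g,\mathcal H^{-1}\grad\, g\rangle>0$.
A small $s>0$ thus breaks this tie and creates no new one.
After finitely many repetitions, the values $t_e$ that lie in $(-1,1)$ are pairwise distinct.

\emph{Step 3: interpolation.}
Let $w_e$ be the prescribed weights.
Take $\varphi'=e^R$, where $R$ is a polynomial chosen by Hermite interpolation so that
\[
w_e\varphi'(t_e)=\varphi_e'(t_e) \quad\text{and}\quad w_e\varphi''(t_e)=\varphi_e''(t_e) \qquad\text{whenever } |t_e|<1,
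\]
and so that $w_e\varphi'(1)\geq\varphi_e'(1)$ and $w_e\varphi'(-1)\leq\varphi_e'(-1)$ for all $e$.
Replace each $\varphi_e$ by $w_e\varphi$.
Edges with $|t_e|<1$ contribute the same gradient and Hessian as before.
An edge with $t_e=\pm1$ contributes no gradient.
Its Hessian changes from $\varphi_e'(\pm1)\Hess\,t_e$ to $w_e\varphi'(\pm1)\Hess\,t_e$, where $\Hess\,t_e$ is negative semidefinite if $t_e=1$ and positive semidefinite if $t_e=-1$.
So the gradient is still zero and the Hessian has not increased.
The point is a trap for~\eqref{eq:P}.
\end{proof}

\end{document}
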